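# ON THE GROWTH AND ESCAPE EXPONENTS ASSOCIATED WITH NONDIFFERENTIABLE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

### Abstract

Craven, Mond and Parida proved an existence theorem for programs whose objective contains square roots of quadratic forms. We determine how far it can be made quantitative. For real-analytic data satisfying their hypotheses, we find all possible orders of growth of the objective away from the optimal set. The orders $7/3$ and $8/3$ occur, but none between them does. For polynomial data, with a quasiconvex objective, quasiconcave constraints and a finite unattained infimum, we find all possible rates $\alpha^{-1/N}$ for the error caused by truncating the feasible set at size $\alpha$. With $p$ square roots and $m$ concave quadratic constraints, the values of $N$ are exactly the positive integers having at most $p$ ones and at most $m$ zeros in binary notation. If pseudoconcave quadratic constraints are admitted and $p$, $m$ may vary, every positive rational occurs.

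### 1. Introduction

Square roots of positive semidefinite quadratic forms enter the objective in deterministic models of stochastic linear programs (see the references in [4]). Craven, Mond and Parida [4] asked when an optimal solution exists for the problem

$$(P):\quad \text{Minimize } F(x)=f(x)+\sum_{j=1}^p (x^TB_jx)^{1/2}\quad\text{subject to } x\in X,$$

where $X=\{x\in X^0: x\ge0,\ g(x)\ge0\}$. Here $X^0\subset R^n$ is open, $f$ and $g=(g_1,\dots,g_m)$ are differentiable, and the $B_j$ are symmetric and positive semidefinite. They assume that $F$ is pseudoconvex, that $g$ is pseudoconcave and satisfies a Slater condition, and that

$$q(\bar x)=\nabla f(\bar x)+\sum_{j:\,B_j\bar x\ne0}B_j\bar x/(\bar x^TB_j\bar x)^{1/2}>0$$

at one feasible point $\bar x$. Their proof imposes a bound $e^Tx\le\alpha$, where $e=(1,\dots,1)$, and shows that the resulting minimizers cannot escape to infinity as $\alpha$ grows.

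Each side of this alternative raises a quantitative question. Suppose that $F^*=\inf_XF$ is finite, let $S$ be the optimal set, and put $S_\varepsilon=\{x\in X:F(x)\le F^*+\varepsilon\}$. When the existence theorem applies, one would like an estimate for

$$\delta(\varepsilon)=\max\{\operatorname{dist}(x,S):x\in S_\varepsilon\}.$$

When $S$ is empty, as it can be even if $q(\bar x)\ge0$ [4, Example (F)], one would like to know how quickly

$$v(\alpha)=\min\{F(x):x\in X,\ e^Tx\le\alpha\}$$

approaches $F^*$. For analytic data with $S\neq X$ in the first case, and polynomial data in the second,

$$\delta(\varepsilon)\sim C\varepsilon^{\theta},\qquad v(\alpha)-F^*\sim C\alpha^{-1/N},$$

respectively. We call $\theta$ the *growth exponent*, $1/\theta$ the order of growth, and $N$ the *escape exponent*.

General theory says that these numbers are rational. Under the generalized convexity conditions of Section 2, we determine which rationals occur for each number of square roots and each list of constraint degrees. The degree of $f$ is also taken into account when $f$ is convex. The number of variables is unrestricted. Theorems 1 and 2 show that every exponent comes from a finite diagram of a simple kind, and Theorem 3 constructs a program for every diagram. Earlier results are compared with these in the Remark after the corollaries.

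### 2. Preliminaries

We write $|x|$ for the Euclidean norm, and $u\asymp u'$ if $u/u'$ stays between positive constants. A function on a convex set is quasiconvex if its sublevel sets are convex. As in [4], $F$ is pseudoconvex on $X$ if $F'(x;y-x)\ge0$ implies $F(y)\ge F(x)$ for $x,y\in X$, where $F'$ is the directional derivative. A differentiable pseudoconcave function is quasiconcave [7].

Condition A below will be used together with either B or C.

**CONDITION A.** *$X^0$ contains $R^n_+$, $X$ is nonempty, each $g_i$ is quasiconcave on $R^n_+$, and $F$ is quasiconvex and bounded below on $X$.*

**CONDITION B.** *$f$ and $g$ are real-analytic, each $g_i$ is pseudoconcave on $R^n_+$, and $S$ is nonempty and bounded.*

**CONDITION C.** *$f$ and $g$ are polynomials, and $S$ is empty.*

Under A and B the closed convex sets $S_\varepsilon$ decrease to the compact set $S$. They are therefore compact for small $\varepsilon$, and $\delta(\varepsilon)\to0$.

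**LEMMA 1.** *If $f$ and $g$ are real-analytic on $X^0\supset R^n_+$, the hypotheses of* [4, Theorem 1] *imply Conditions A and B.*

**PROOF.** Taking the multiplier $u=0$ in those hypotheses gives pseudoconvexity at every $x\in X$ for which $F'(x;y-x)\ge0$ for some feasible $y\ne x$. At other points it holds trivially. Suppose that the maximum of $F$ on a segment in $X$ exceeded both end values. At a maximum point, the directional derivatives towards both ends would be negative, which is impossible because $F'(x;\cdot)$ is sublinear. Thus $F$ is quasiconvex. If $x\in X$ and $F(x)\le F(\bar x)$, then $q(\bar x)^T(x-\bar x)\le F'(\bar x;x-\bar x)\le0$. Since $q(\bar x)>0$, these points form a compact set. ∎

Let $2\le d_0\le\infty$ and $1\le d_i\le\infty$ for $1\le i\le m$. We say that (P) has *type* $(p;d_0,d_1,\dots,d_m)$ if

- $g_i$ is a polynomial of degree at most $d_i$, whenever $d_i$ is finite;
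- $f$ is a polynomial of degree at most $d_0$ and is convex on $X$, if $d_0$ is finite.

A *diagram* of this type is a finite nonempty set $\Omega$ of nonzero real numbers, some of which are assigned one of the following *rules*. In each rule $k$ is an integer that may depend on $\omega$.

- (a) $\omega=1/k$, where $1\le k\le d_0$.
- (b) $\omega=(1+\tau)/2$, where $\tau\in\Omega$ and $\tau\ne\omega$. At most $p$ elements have this rule.
- (c$_i$) $\omega=\tau_i/k$, where $2\le k\le d_i$ and $\tau_i\in\Omega$ depends only on $i\in\{1,\dots,m\}$.

The element $\tau$ or $\tau_i$ is the *parent* of $\omega$. Descendants are defined accordingly, and an element counts as its own descendant.

In a *growth diagram* every element is positive and has a rule. Its *value* is $\min\Omega$.

In an *escape diagram* the least element $-N$ is negative and has no rule, every other element has a rule, and one of the following *closing conditions* holds. Its *value* is $N$.

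- (d) $-1$ is a descendant of $-N$, and rule (b) is used at most $p-1$ times.
- (e) For some $i$ such that (c$_i$) is unused, a list of at most $d_i$ elements of $\Omega$ has sum zero and includes a descendant of $-N$. Repetitions are allowed in the list.

In both kinds of diagram all elements are at most $1$, since otherwise the largest would have a larger parent. Hence $\tau<\omega<1$ in (b). An affine constraint, with $d_i=1$, supplies neither a rule nor a closing condition.

We use two standard facts about semialgebraic and, more generally, globally subanalytic sets [12, 13]. Such a family of nonempty sets has a selection of the same kind. Such a function of one variable $\varepsilon$ is, for small $\varepsilon>0$, a convergent Laurent series in a root of $\varepsilon$, that is, a Puiseux series. These facts apply directly under Condition C. Under Condition B they apply after restricting the data to a compact box.

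Assume A and either B or C, and let $x(\varepsilon)\in S_\varepsilon$ be a nonconstant curve of Puiseux series. By elimination of leading terms, the real span of $1,x_1(\varepsilon),\dots,x_n(\varepsilon)$ has a basis $1,\phi_1,\dots,\phi_r$ with $\phi_k\sim\varepsilon^{\theta_k}$, where $\theta_1<\dots<\theta_r$ are nonzero. Thus

$$x(\varepsilon)=L(\phi_1,\dots,\phi_r),\qquad L(c)=b_0+\sum_{k=1}^rc_kb_k,\qquad b_1\neq0. \tag{2.1}$$

Any affine subspace containing the curve contains the range of $L$. Put $\Theta=(\theta_1,\dots,\theta_r)$, $\theta_0=0$ and $c_0=1$. Under B the curve is bounded, so $\Theta>0$ and $b_0\in S$.

Let $w\in R^r$ be close to $\Theta$, and write $\varepsilon^wc=(\varepsilon^{w_1}c_1,\dots,\varepsilon^{w_r}c_r)$. In each coordinate of (2.1), the nonzero coefficient belonging to the least $\theta_k$, $0\le k\le r$, is positive. Therefore

$$L(\varepsilon^wc)\ge0\quad\text{for each } c>0 \text{ and all small }\varepsilon. \tag{2.2}$$

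A function $h$ has *leading form* $H\not\equiv0$ and *order* $\mu$ at $w$ if

$$\varepsilon^{-\mu}h(L(\varepsilon^wc))\to H(c)$$

locally uniformly on $c>0$. The *weight* of a monomial $c^\nu$ is $w^T\nu$. We call $w$ *generic* if its components are linearly independent over the rationals. Distinct monomials then have distinct weights.

By a *series* we mean a polynomial in the $c_k$ with $\theta_k<0$ whose coefficients are convergent power series in the remaining $c_k$. The functions $f\circ L$ and $g_i\circ L$ are series. Only finitely many monomials of a series have weight below a given bound, uniformly for $w$ near $\Theta$. The leading form of a nonzero series is the sum of its terms of least weight.

To treat a square root, put $A_j=B_j^{1/2}$, and disregard $j$ if $A_j\circ L=0$. Otherwise let $t\in\{0,\dots,r\}$ have the least $\theta_t$ subject to $A_jb_t\ne0$. Put $u_j=A_jb_t/|A_jb_t|$, and let $P_j$ be the orthogonal projection onto $u_j^\perp$. At the points (2.2) we have $u_j^TA_jx>0$ and

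$$|A_jx|=u_j^TA_jx+E_j(x),\qquad E_j(x)=\frac{|P_jA_jx|^2}{|A_jx|+u_j^TA_jx}.$$

If $P_jA_j\circ L=0$, then $E_j$ vanishes at these points. Otherwise let $a$ have the least $\theta_a$ subject to $P_jA_jb_a\ne0$. At every $w$ near $\Theta$, the leading form of $E_j$ is

$$\gamma_j\,c_a^2/c_t,\qquad \gamma_j>0,\quad \theta_a>\theta_t. \tag{2.3}$$

If $t=0$, then $A_jL(c)$ involves only variables with $\theta_k>0$ and does not vanish at $c=0$, so $E_j\circ L$ is a series. Put

$$f_0(x)=f(x)-F^*+\sum_ju_j^TA_jx,$$

and let $\Phi$ be the series obtained by adding to $f_0\circ L$ all the $E_j\circ L$ with $t=0$. The *terms of $F$* are the terms of $\Phi$ together with the expressions (2.3) having $t\ne0$. The latter contain a negative power and have positive coefficients, so they cannot be cancelled. Hence the leading form of $F-F^*$ is the sum of the terms of $F$ of least weight. If there are no terms, then $F=F^*$ at the points (2.2).

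For $F$, as for a series, the terms of least weight at a sufficiently close $w$ are among those of least weight at $\Theta$.

Finally, we shall need the following observation.

$$\text{A positive multiple of } c^\nu,\ \nu\ge0,\ \text{that involves two or more variables is not quasiconvex on } c>0. \tag{2.4}$$

Indeed, suppose $\nu_a,\nu_b>0$. Take $(c_a,c_b)=(2^{\nu_b},2^{-\nu_a})$ and $(2^{-\nu_b},2^{\nu_a})$, with the other variables equal to $1$. Then $c^\nu=1$ at both points and $c^\nu>1$ at their midpoint.

### 3. Main results

Lemmas 2–4 concern the curve (2.1). Their purpose is to show that its exponents can be varied, subject to a few linear inequalities, without leaving $S_\varepsilon$. Let $Q$ be the interior of the convex hull of

$$\{(\lambda^{\theta_1},\dots,\lambda^{\theta_r}):\tfrac12\le\lambda\le1\}.$$

It is nonempty because $1,\lambda^{\theta_1},\dots,\lambda^{\theta_r}$ are linearly independent functions.

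**LEMMA 2.** *At $w=\Theta$ the following hold.*

(i) *If $g_i\circ L\not\equiv0$, the leading form of $-g_i$ is nonpositive on $Q$.*

(ii) *Every term of $F$ has weight at least $1$.*

(iii) *If $\Phi$ contains a power $c_a^k$ of weight $1$, then $k\le d_0$.*

**PROOF.** Write $c\in Q$ as a convex combination, with coefficients $s_l$, of points with parameters $\lambda_l$. Then

$$\sum_ls_l\,x(\lambda_l\varepsilon)=L(\varepsilon^\Theta c(\varepsilon)),\qquad c(\varepsilon)\to c. \tag{3.1}$$

This point belongs to the convex set $S_\varepsilon$. Passing to the limit gives (i). Also $0\le F-F^*\le\varepsilon$ at (3.1). A leading form of $F-F^*$ of order less than $1$ would therefore vanish on $Q$, which is impossible for a nonzero Laurent polynomial. This proves (ii).

For (iii), suppose $k>d_0$. Then $d_0$ is finite, and $f_0$ is convex on $X$ and has degree at most $d_0$. So $c_a^k$ occurs in some $E_j\circ L$ with $t=0$. Since $k>2$, it is not the leading term (2.3), and this $E_j$ has order less than $1$.

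Let $\mu<1$ be the least order among $f_0$ and all the $E_j$. By (ii), their leading forms of order $\mu$ sum to zero, so at least one has the form (2.3). All these forms are convex on $Q$. For $f_0$ this follows by taking limits along segments joining points (3.1). Convex functions with sum zero are affine, whereas (2.3) is not. This is a contradiction. ∎

We now write $w=\Theta+\xi$ and put $\xi_0=0$.

**LEMMA 3.** *For each $i$ there is a finite system $\Sigma_i$ of inequalities with the following property. If $\xi$ is small and satisfies $\Sigma_i$, and $w$ is generic, then $g_i(L(\varepsilon^wc))\ge0$ for each $c>0$ and all small $\varepsilon$. The system is empty, or consists of inequalities*

$$k\xi_a-\xi_t>0,\qquad\text{where } k\theta_a=\theta_t\neq0,\quad 2\le k\le d_i, \tag{3.2}$$

*all with the same $t$, or consists of a single inequality*

$$-\nu^T\xi>0,\qquad\text{where } \nu^T\Theta=0,\quad 1\le e^T\nu\le d_i. \tag{3.3}$$

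*Here $k$ is an integer and $\nu$ is a nonnegative integer vector. The last case does not arise if $g_i$ is concave on $R^n_+$.*

**PROOF.** If $g_i\circ L\equiv0$, take the empty system. Otherwise let $H$ and $\mu$ be the leading form and order of $-g_i$ at $\Theta$. By (2.2) and continuity, every leading form of $-g_i$ is a quasiconvex polynomial on $R^r_+$.

At a generic nearby $w$ the leading form is a single term of $H$, and it suffices that its coefficient be negative. By (2.4), we need only prevent it from being a positive constant or a positive multiple of a power of one variable. If $H$ has no such term, take the empty system. Otherwise we distinguish two cases.

**Case 1:** $\mu=0$. No power of one variable has weight zero, so $H(0)>0$. By Lemma 2(i), $H$ also contains a nonconstant monomial $c^\nu$. Inequality (3.3) gives this monomial smaller weight than the constant, as required. If $g_i$ were concave, $H$ would be convex on $R_+^r$ with $\nabla H(0)=0$. Then $H\ge H(0)>0$, contrary to Lemma 2(i).

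**Case 2:** $\mu\ne0$. Regard $H$ as a function of only those variables that occur in it. It has no constant term, and

$$H(\lambda^{\Theta/\mu}c)=\lambda H(c)\qquad(\lambda>0).$$

Among these variables choose $c_t$ with $\theta_t/\mu$ largest. This ratio is positive, since $H$ contains a power of one variable. Let $\mathbf 1_t$ denote the corresponding unit vector.

Take $c>0$ with $H(c)\le0$. The points $\lambda^{\Theta/\mu}c$ also satisfy $H\le0$, and they tend to infinity with limiting direction $\mathbf 1_t$. Hence $\mathbf 1_t$ is a recession direction of each closed convex set $\{c\ge0:H(c)\le\kappa\}$ with $\kappa\ge0$. For every $c\ge0$, the polynomial $s\mapsto H(c+s\mathbf 1_t)$ is thus bounded above on $s\ge0$. Since $c_t$ occurs in $H$, this polynomial is nonconstant for a dense set of $c$, and for those $c$ it tends to $-\infty$.

Suppose that $c_a^l$ has a positive coefficient in $H$. Then $\partial_aH(\mathbf 1_a)>0$. Choose $c$ in the dense set, so close to $2\cdot\mathbf 1_a$ that $\nabla H(\mathbf 1_a)^T(c-\mathbf 1_a)>0$. For large $s$ we have $H(c+s\mathbf 1_t)\le H(\mathbf 1_a)$, and quasiconvexity gives

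$$\nabla H(\mathbf 1_a)^T(c-\mathbf 1_a)+s\,\partial_tH(\mathbf 1_a)\le0.$$

Therefore $\partial_tH(\mathbf 1_a)<0$. It follows that $t\ne a$ and that $H$ contains a monomial $c_a^{l'}c_t$ with $l'\ge0$. Comparing weights gives $\theta_t=k\theta_a$, where $k=l-l'\le d_i$. Moreover $k\ge2$, because $\theta_t/\mu>\theta_a/\mu>0$. Inequality (3.2) gives $c_a^{l'}c_t$ smaller weight than $c_a^l$. Imposing it for every such $a$ completes the proof. ∎

Let $\Sigma$ consist of all the $\Sigma_i$ and the following inequalities. For each power $c_a^k$ in $\Phi$ of weight $1$ at $\Theta$, include

$$\xi_a>0,\qquad\text{where } k\theta_a=1,\quad 1\le k\le d_0. \tag{3.4}$$

For each term (2.3) with $t\ne0$ and weight $1$ at $\Theta$, include

$$2\xi_a-\xi_t>0,\qquad\text{where } 2\theta_a=1+\theta_t. \tag{3.5}$$

There are at most $p$ inequalities (3.5). Let $\bar\Sigma$ be obtained from $\Sigma$ by replacing $>$ with $\ge$.

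**LEMMA 4.** *If $\bar\Sigma$ has a solution with $\xi_1<0$, there are a number $w_1<\theta_1$ and, for small $\varepsilon$, points $y(\varepsilon)\in S_\varepsilon$ in the range of $L$ such that $|y(\varepsilon)-b_0|\asymp\varepsilon^{w_1}$. The same holds with $\xi_1>0$ and $w_1>\theta_1$.*

**PROOF.** Put $\psi(s)=2s-s^2$ and $\xi^\circ_k=\psi(\theta_k)$. This vector satisfies $\Sigma$. The left sides of (3.2) and (3.3) become $(k^2-k)\theta_a^2$ and $\sum_k\nu_k\theta_k^2$. Inequality (3.4) holds since $\psi>0$ on $(0,1]$. For (3.5), concavity gives $2\psi(\theta_a)\ge\psi(\theta_t)+1$.

Add a small positive multiple of $\xi^\circ$ to the given solution. This shows that the solutions of $\Sigma$ with the prescribed sign of $\xi_1$ form a nonempty open cone. Choose a small $\xi$ in this cone with $w$ generic. By (2.2) and Lemma 3, $L(\varepsilon^wc)$ is feasible for each $c>0$ and small $\varepsilon$.

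We claim that $F-F^*=o(\varepsilon)$ at these points. By Lemma 2(ii), this is clear unless $F$ has terms of weight $1$ at $\Theta$. In that case its leading form at $w$ is a multiple of one of these terms. Feasibility makes this form nonnegative and quasiconvex on $c>0$. By (2.4), it is a power of one variable or has the form (2.3). Its weight at $w$ exceeds $1$, by (3.4) or (3.5), which proves the claim. Now take $y(\varepsilon)=L(\varepsilon^we)$. ∎

**THEOREM 1.** *Assume Conditions A and B, and that $S\ne X$. Then $\delta(\varepsilon)\sim C\varepsilon^\theta$ as $\varepsilon\to0$, where $C>0$ and $\theta$ is the value of a growth diagram of the same type as* (P).

**PROOF.** Since $\delta$ is a Puiseux series, it suffices to find its order. Join a point of $X\setminus S$ to its nearest point in $S$. As $F$ is Lipschitz on this segment, $\delta(\varepsilon)$ is at least a constant multiple of $\varepsilon$.

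We first reduce the problem to a slice on which the minimizer is unique. Choose $x^\circ$ in the relative interior of $S$ so that each of the analytic functions $g_i$, $x_l$, $|A_jx|^2$ either vanishes throughout $S$ or is nonzero at $x^\circ$. Let $V$ be the affine hull of $S$, and let $W$ be its orthogonal complement through $x^\circ$. Put

$$\rho(\varepsilon)=\max_{x\in S_\varepsilon}\operatorname{dist}(x,V),\qquad \sigma(\varepsilon)=\max_{x\in S_\varepsilon\cap W}|x-x^\circ|.$$

Clearly $\sigma\le\rho\le\delta$. Write $x\in S_\varepsilon$ as $x^\circ+z+z'$, with $z$ parallel and $z'$ orthogonal to $V$. For a fixed small $\kappa>0$ we have $x^\circ-\kappa z\in S$. Convexity then gives $x^\circ+\kappa z'/(1+\kappa)\in S_\varepsilon$. Hence $\rho=O(\sigma)$.

We next show that $\delta=O(\eta)$, where $\eta=\rho+\varepsilon$. If not, there is a sequence $\varepsilon\to0$ with points $x\in S_\varepsilon$ such that $x\to x^*\in S$ and $\operatorname{dist}(x,S)/\eta\to\infty$. Let $y$ be the projection of $x$ onto $V$, and put

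$$y'=y+K\eta(x^\circ-y).$$

For a sufficiently large constant $K$, the points $y'$ are eventually feasible. To see this, let $h$ be one of the constraint functions $g_i$, $x_l$.

- If $h$ vanishes on $S$, analyticity makes it vanish on $V$ near $S$.
- If $h(x^*)>0$, continuity suffices.
- Otherwise $h(x^\circ)>0=h(x^*)$, so pseudoconcavity gives $\nabla h(x^*)^T(x^\circ-x^*)>0$. Since $h(y)\ge-O(\eta)$, a large $K$ gives $h(y')\ge0$.

Also $|y'-x|=O(\eta)$, so $F(y')-F^*=O(\eta)$.

On the segment $x^\circ+s(y'-x^\circ)$, $0\le s\le1$, each square root is either analytic in $s$ or equal to $|A_jx^\circ|\,|1-s/s_j|$, with $A_jx^\circ\ne0$ and $0<s_j\le1$. Replacing $|1-s/s_j|$ by $1-s/s_j$ turns $F$ into an analytic function of $s$. This function equals $F^*$ near $s=0$, and hence throughout. On the segment we therefore have

$$F=F^*+2\sum_j|A_jx^\circ|\max(0,\ s/s_j-1),$$

the sum being over the roots of the second kind. If $y'\notin S$, the segment leaves $S$ at $s=\min s_j$, and the formula gives $1-\min s_j=O(\eta)$. Thus $\operatorname{dist}(y',S)=O(\eta)$, a contradiction. We conclude that

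$$\delta\asymp\sigma+\varepsilon. \tag{3.6}$$

If $\sigma$ vanishes for small $\varepsilon$, then $\theta=1$, the value of the diagram $\{1\}$. Otherwise select a Puiseux curve $x(\varepsilon)\in S_\varepsilon\cap W$ attaining $\sigma(\varepsilon)$. As $S\cap W=\{x^\circ\}$, we have $b_0=x^\circ$ and $\sigma\asymp\varepsilon^{\theta_1}$. The range of $L$ lies in $W$. By Lemma 4 and the maximality of $\sigma$, every solution of $\bar\Sigma$ has $\xi_1\ge0$.

By Farkas' lemma, $\xi_1$ is a combination, with positive coefficients, of the left sides of some of the inequalities. Retain these, and let $Z$ be the set of indices occurring in them. Then $1\in Z$. Every $a\in Z$ has a positive coefficient in some retained inequality, because its total coefficient is nonnegative. That inequality has the form (3.4), (3.5) or (3.2), and supplies $\theta_a$ with rule (a), (b) or (c$_i$), respectively. Thus $\{\theta_a:a\in Z\}$ is a growth diagram of value $\theta_1\le1$. Now (3.6) gives $\theta=\theta_1$. ∎

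**THEOREM 2.** *Assume Conditions A and C. Then $v(\alpha)-F^*\sim C\alpha^{-1/N}$ as $\alpha\to\infty$, where $C>0$ and $N$ is the value of an escape diagram of the same type as* (P). *If $g$ is concave on $R^n_+$, the diagram can be taken to satisfy* (d).

**PROOF.** Select a Puiseux curve $x(\varepsilon)$ minimizing $e^Tx$ on $S_\varepsilon$. It tends to infinity, since a limit point would be optimal. Hence $e^Tx(\varepsilon)\sim C'\varepsilon^{-N}$, where $N=-\theta_1>0$. The asymptotic formula follows because $v(\alpha)\le F^*+\varepsilon$ exactly when $e^Tx(\varepsilon)\le\alpha$.

By Lemma 4 and minimality, every solution of $\bar\Sigma$ has $\xi_1\le0$. Thus $-\xi_1$ is a positive combination of some of the left sides. Retain these inequalities, and let $Z$ be the set of nonzero indices occurring in them. Call (3.3), and (3.5) with $a=0$, *closing inequalities*. Call the others *links* for $a$. As in the preceding proof, each $a\in Z\setminus\{1\}$ has a retained link.

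Let $D$ consist of $1$ and all indices reachable from it by steps $t\to a$ along retained links (3.2) and (3.5). The vector equal to $1$ on $D$ and $0$ elsewhere satisfies the weak form of every retained link. It has $\xi_1=1$, so it violates the weak form of a retained closing inequality. That inequality must involve an index in $D$.

Put $\Omega=\{\theta_a:a\in Z\}$. For $a\in D\setminus\{1\}$, take the rule of $\theta_a$ from the last link of a shortest path from $1$ to $a$. For $a\in Z\setminus D$, use any retained link. The elements indexed by $D$ are then descendants of $-N$.

If the closing inequality is (3.5), then $\theta_t=-1$ and its square root supplies no rule, so (d) holds. If it is (3.3), its constraint supplies no rule, so (e) holds. Lemma 3 excludes the latter case when $g$ is concave. ∎

**THEOREM 3.** *The value of every growth or escape diagram is the corresponding exponent of a program of the same type. The program has polynomial data, $f$ convex on $R^n_+$, and a feasible point with $g>0$. Moreover:*

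(i) *For a growth diagram, Conditions A and B hold, $g$ is concave on $R^n_+$, $X$ is unbounded, and $q(\bar x)>0$ for some $\bar x\in X$.*

(ii) *For an escape diagram, Conditions A and C hold. On $R^n_+$, $g$ is concave in case* (d), *and pseudoconcave in case* (e) *if the list has two members.*

**PROOF.** Take a variable $x_\omega\ge0$ for each $\omega\in\Omega$, and put

$$F_1=\sum_{\text{rule (a)}}x_\omega^k+\sum_{\text{rule (b)}}\left[(x_\tau^2+x_\omega^2)^{1/2}-x_\tau\right],\qquad g_i=x_{\tau_i}-\sum_{\text{rule (c}_i)}x_\omega^k .$$

In each summand, $k$ and $\tau$ come from the rule of $\omega$. Unused constraints are set equal to $1$, and unused matrices $B_j$ to $0$. Every summand of $F_1$ is nonnegative.

For a large constant $M>1$, consider the curve

$$x_\omega=M^{\omega^2}\varepsilon^\omega. \tag{3.7}$$

Under rule (c$_i$) we have $x_\omega^k=M^{\tau_i^2/k}\varepsilon^{\tau_i}$, so $g>0$ on this curve. Also $F_1=O(\varepsilon)$ there, since a summand of kind (b) is at most $x_\omega^2/(2x_\tau)$.

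Conversely, let $x$ be feasible with $F_1\le\varepsilon\le1$, and put $R_\omega=x_\omega\varepsilon^{-\omega}$. The three kinds of rule give, respectively,

$$R_\omega\le1,\qquad R_\omega^2\le2R_\tau+\varepsilon^{2-2\omega},\qquad R_\omega^k\le R_{\tau_i}. \tag{3.8}$$

If the largest $R_\omega$ belongs to an element with a rule, it is therefore at most $3$.

(i) For the value $\theta=1$, take $F(x)=x$ on $R_+$. Otherwise $\theta\le\frac12$, since the least element cannot have rule (b). Introduce a variable $z\ge0$, and put

$$F=F_1+\Big(z+\sum_\omega x_\omega-1\Big)^2.$$

Then $F^*=0$. On $S_\varepsilon$ we have $x_\omega\le3\varepsilon^\omega$ and $|z-1|=O(\varepsilon^\theta)$. Hence $(x,z)=(0,1)$ is the only optimal solution, and $\delta=O(\varepsilon^\theta)$. The curve (3.7), with $z=1-\sum x_\omega$, gives the reverse estimate. At the feasible point $(0,p+2)$, every component of $q$ is at least $2(p+1)-p>0$.

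(ii) In case (d), introduce $z\ge0$ and use the remaining square root to form

$$F=F_1+(z-1)^2+(x_{-1}^2+z^2)^{1/2}-x_{-1}.$$

In case (e), with list $\omega_1,\dots,\omega_l$, take $F=F_1$ and let the unused constraint be

$$g_i=x_{\omega_1}\cdots x_{\omega_l}-1.$$

This is quasiconcave because the geometric mean is concave. If $l=2$ and $\omega_1<0$, use $(1+x_{\omega_1})x_{\omega_2}-1$ instead. This function is pseudoconcave on the orthant. Where $x_{\omega_2}>0$, this follows from log-concavity of the product. Where $x_{\omega_2}=0$, the gradient is a positive multiple of the corresponding unit vector, and the definition is immediate.

The curve (3.7), with $z=1$ in case (d), has $g>0$, $F=O(\varepsilon)$ and size $O(\varepsilon^{-N})$. In particular $F^*=0$.

Suppose that along some sequence $\varepsilon\to0$ there were points of $S_\varepsilon$ with $R_{-N}\to0$. By (3.8), all the $R_\omega$ would be bounded, and $R_\omega\to0$ for every descendant of $-N$. In case (d) this contradicts

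$$(z-1)^2\le\varepsilon,\qquad z^2\le2R_{-1}+\varepsilon^2.$$

In case (e) it contradicts $R_{\omega_1}\cdots R_{\omega_l}\ge1$, or $(\varepsilon^{-\omega_1}+R_{\omega_1})R_{\omega_2}\ge1$ for the modified constraint. Thus $S$ is empty, and the least size of a point of $S_\varepsilon$ is of exact order $\varepsilon^{-N}$. ∎

For $0<\theta<1$, let $\mathcal O(\theta)$ be the set of nonzero fractional parts of $\theta,2\theta,4\theta,\dots$.

**COROLLARY 1.** *Consider programs satisfying the hypotheses of Theorem 1.*

(i) *A number $\theta\in(\frac13,1)$ is the growth exponent of some such program if and only if it is rational and is the least element of $\mathcal O(\theta)$. The closure of this set of exponents has measure zero. No exponent lies in $(\frac12,1)$ or $(\frac38,\frac37)$, while all four endpoints occur.*

(ii) *For type $(p;2,2,\dots,2)$ with $m$ constraints, the exponents other than $1$ are exactly the rationals $\theta\in(0,1)$ such that $\theta=\min\mathcal O(\theta)$ and $\mathcal O(\theta)$ has at most $p$ elements above $\frac12$ and at most $m$ below $\frac12$.*

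(iii) *If $d_0,\dots,d_m$ are finite, the least exponent for the type is $1/(d_0d_1\cdots d_m)$, whatever the value of $p$.*

**PROOF.** In (i) and (ii), no rule can have $k\ge3$. An element $\omega<\frac12$ then has parent $2\omega$, and different such elements use different constraints. An element in $(\frac12,1)$ has rule (b) and parent $2\omega-1$. Hence $\Omega\supset\mathcal O(\theta)$, which proves necessity. Conversely, for rational $\theta$, these rules make $\mathcal O(\theta)$ a growth diagram, with rule (a) for $\frac12$ if it is present.

The existence of an element of $\mathcal O(\theta)$ in $(0,\theta)$ is an open condition on $\theta$. It holds almost everywhere, since almost every binary expansion contains every finite block. This proves the assertion about measure.

For $\theta\in(\frac12,1)$ we have $0<2\theta-1<\theta$, and for $\theta\in(\frac38,\frac37)$ we have $0<8\theta-3<\theta$. The endpoints come from the diagrams $\{1\}$, $\{\frac12\}$, $\{\frac38,\frac34,\frac12\}$ and $\{\frac37,\frac67,\frac57\}$.

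For (iii), start at $\theta$ and pass to parents as long as the rule is of kind (c). The elements increase, so each $i$ is used at most once. The process ends at an element with rule (a) or (b), which is at least $1/d_0$. A chain starting from $1/d_0$ and dividing by each $d_i\ge2$ in turn gives equality. ∎

**COROLLARY 2.** *Consider programs of a given type satisfying Conditions A and C, with $g$ concave on $R^n_+$. There are none if $p=0$. For $p\ge1$, their escape exponents are exactly the integers obtained from $1$ by performing, in any order,*

- *at most $p-1$ operations $N\mapsto2N+1$, and*
- *for each $i$, at most one operation $N\mapsto kN$ with $2\le k\le d_i$.*

*For $m$ quadratic constraints, together with any number of affine ones, these are the positive integers with at most $p$ ones and at most $m$ zeros in binary notation.*

**PROOF.** In a diagram satisfying (d), follow the parents from $-1$ to $-N$. The absolute values increase and undergo exactly the stated operations. Conversely, any such chain is an escape diagram, and Theorem 3 applies. The operations $2N+1$ and $2N$ append the binary digits $1$ and $0$. ∎

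This also gives an existence test. Under Condition A, with $f$ polynomial and $g$ polynomial and concave on $R^n_+$, an optimal solution exists if and only if

$$\liminf_{\alpha\to\infty}\alpha\,(v(\alpha)-F^*)=0.$$

Part (iii) of the next corollary shows that no single power of $\alpha$ gives such a test for all pseudoconcave quadratic constraints.

**COROLLARY 3.** *Consider programs satisfying Conditions A and C.*

(i) *A type with $d_0,\dots,d_m$ finite admits only finitely many escape exponents, over all dimensions $n$.*

(ii) *If $m\ge1$ and $d_1=\dots=d_m=d$, where $2\le d<\infty$, the largest escape exponent is $(2^pd-1)d^{m-1}$.*

(iii) *As $p$ and $m$ vary, every positive rational is the escape exponent of a program with convex quadratic $f$ and pseudoconcave quadratic $g$.*

**PROOF.** (i) The size of a diagram is bounded in terms of its type, so there are finitely many patterns of rules and closing conditions. The pattern determines each element not descended from $-N$, because following its parents leads either to rule (a) or to a cycle, which gives a contracting affine equation. Each descendant is an affine function of $-N$ with positive slope. The closing condition therefore determines $N$.

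(ii) In case (e), all members of the list are at most $1$, so its descendant member is at least $-(d-1)$. Following parents from that member shows that $N$ is at most a number obtained from $d-1$ by $p$ operations $s\mapsto2s+1$ and $m-1$ operations $s\mapsto ds$. The result is greatest when the former come first, and is then $(2^pd-1)d^{m-1}$. Case (d) gives at most $(2^p-1)d^m$, which is smaller. The bound is attained by the corresponding chain ending at $-(d-1)$, together with the element $1$, used $d-1$ times in the list.

(iii) Given $N$, choose $l$ with $\beta=N/2^l<1$. Take

$$\Omega=\{-N,-N/2,\dots,-\beta\}\cup\mathcal O(\beta),$$

close it with the list $-\beta,\beta$, and apply Theorem 3. ∎

**REMARK.** Earlier error bounds supply exponents that are valid for a whole class of problems. Wang and Pang [14] obtained exponents $2^{-s}$ for convex quadratic inequalities, where $s$ is a degree of singularity. Sturm [11] did so for linear matrix inequalities, which cover (P) when $f$ and $-g$ are convex quadratics. Borwein, Li and Yao [2] treated convex polynomial systems of degree $d$, and the worst-case exponent $d^{-n}$ that they asked about is established in the recent preprint [5]. Yu, Li and Pong [15] obtain the Kurdyka–Łojasiewicz exponent $\frac12$ for models containing sums of Euclidean norms, under regularity assumptions. Theorems 1 and 3 describe all the exact exponents of (P), including those that are not reciprocals of integers, and require only generalized convexity.

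Attainment for convex polynomial programs, which corresponds to $p=0$ in Corollary 2, is due to Belousov (see [1]). The closest work on escape rates known to us is that of Nguyen [8]. It derives truncation laws from an assumed asymptotic exponent and computes the case of one shifted ellipsoidal root, where $N=1$. We know of no previous determination of the possible values of $N$.

Several ingredients are borrowed. Taking leading forms along Puiseux curves is the Newton polygon method. The control of convex functions by powers of single variables appears in Schulz [10]. Chains of inequalities $x\ge y^k$ go back to Khachiyan's example; see Pataki and Touzov [9], who study hierarchies of magnitudes in semidefinite programs, and also [2, 6]. The numbers $\theta$ whose doubling orbit avoids $(0,\theta)$ form a bifurcation set studied in dynamics by Urbański and by Carminati and Tiozzo (see [3]).

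One limitation should be noted. For a closing list of three or more members, the constraint in Theorem 3 is quasiconcave but not pseudoconcave. We do not claim that all those escape exponents occur with pseudoconcave constraints of the same degrees.

In the examples below all variables are nonnegative. Examples (A), (C) and (D) are instances of the construction in Theorem 3. Examples (B) and (E) show the need for the hypotheses.

**Example (A)** Minimize

$$(x_1^2+x_2^2)^{1/2}-x_1+(x_2^2+x_3^2)^{1/2}-x_2+(x_1+x_2+x_3+x_4-1)^2$$

subject to $x_3\ge x_1^2$. The existence theorem of [4] applies, and the order of growth is $7/3$. Replacing $(x_1^2+x_2^2)^{1/2}-x_1$ by $x_2^2$ gives the order $8/3$. By Lemma 1 and Corollary 1, no analytic program covered by that theorem has an order strictly between these.

**Example (B)** Minimize $x_2+(x_1+x_2+x_3-1)^2$ subject to $x_2^2-x_1^5\ge0$. The objective and the feasible set are convex, and $q(0,0,2)>0$. Nevertheless the order of growth is $5/2$. Thus convexity of $X$ cannot replace the hypothesis on $g$. The unconstrained problem with $f(x)=|x|^{5/2}$ shows that twice continuous differentiability cannot replace analyticity.

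**Example (C)** Minimize

$$(x_1-1)^2+(x_1^2+x_2^2)^{1/2}-x_2+(x_3^2+x_4^2)^{1/2}-x_4$$

subject to $x_3\ge x_2^2$. Here $N=5$. With two square roots and one concave quadratic constraint, the possible escape exponents are $1,2,3,5,6$. The value $4$ does not occur in any dimension.

**Example (D)** Minimize $(x_1^2+x_2^2)^{1/2}-x_1$ subject to $(1+x_1)x_2\ge1$. The constraint is pseudoconcave, the diagram is $\{-\frac13,\frac13\}$, and $v(\alpha)\asymp\alpha^{-3}$. One such constraint thus destroys the integrality of $N$.

**Example (E)** In [4, Example (F)], $x_2$ is minimized subject to $x_2\ge\exp(-x_1)$. Here $v(\alpha)\sim\exp(-\alpha)$, so Theorem 2 does not extend to analytic data.
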